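\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A Sharp Criterion for the Convergence of Regularized Rigid Zones in Herschel--Bulkley Pipe Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
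\maketitle

\begin{abstract}
Viscoplastic flows are commonly computed by regularizing a variational inequality of the second kind, and their rigid zones are then read off as the set where the stress or the shear rate is small. We decide when this procedure converges for Bingham and Herschel--Bulkley flow in a convex pipe. Let $\gamma\to\infty$ be the regularization parameter. If the cross section is not a disc, the sets $\{|\nabla u_\gamma|\le\delta_\gamma\}$ converge in measure to the rigid zones if and only if $\delta_\gamma\to0$ and $\gamma\delta_\gamma\to\infty$. These conditions are necessary in every simply connected noncircular pipe. It follows that, among simply connected pipes, the inactive sets of the Huber (bi-viscosity) regularization converge only in the circular one. In all others they miss a part of the plug whose area does not tend to zero. The unyielded regions of the Papanastasiou and Bercovier--Engelman regularizations, in contrast, converge in every convex pipe. The negative result rests on an overdetermined problem in the plug and on unique continuation across the yield surface.
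\end{abstract}

\section{Introduction}

A viscoplastic material moves as a solid wherever its stress stays below a yield value. For the steady flow of a Herschel--Bulkley fluid along a pipe, this behaviour is described by a variational inequality of the second kind for the $p$-Laplacian, with the Bingham fluid as the case $p=2$. The solution has a rigid plug, and it may also have dead zones along the wall \cite{MM}. Locating these rigid zones is one of the main purposes of a simulation.

Most simulations replace the nonsmooth term by a smooth one, depending on a large parameter $\gamma$. The usual choices are those of Bercovier and Engelman \cite{BE}, of Papanastasiou \cite{Pap}, and the bi-viscosity law \cite{OT}, which for $p=2$ is the Huber regularization. De los Reyes and Gonz\'alez-Andrade \cite{DG} developed the Huber approach for Bingham pipe flow. In \cite{GA}, Gonz\'alez-Andrade extended it to all $1<p<\infty$, proved that the regularized velocities $u_\gamma$ converge strongly, and defined the corresponding regularized active and inactive sets. That paper prefers the Huber function because it leaves the constitutive law untouched above a small shear rate, and it points out that the best choice of regularization is under debate.

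Convergence of velocities does not imply convergence of rigid zones, because the stress is not unique in those zones. Frigaard and Nouar \cite{FN} emphasized this gap, and it remains a standard objection to regularization (see the review \cite{SW}). Burgos, Alexandrou and Entov \cite{BAE} compared the three models on special solutions in a wedge. Discrepancies between exact and regularized yield surfaces have been found within the lubrication approximation \cite{CFFV,Wil}. As far as we know, the best general result is the consequence of the energy estimate recorded by Chen and Li \cite[Cor.~3.9]{CL}. For $p=2$ and the Bercovier--Engelman model, they show that $\{|\nabla u_\gamma|\le\delta_\gamma\}$ converges in measure to the rigid zones if $\delta_\gamma\to0$ and $\gamma\delta_\gamma^2\to\infty$. The criterion normally used in practice compares the regularized stress with the yield stress, and for none of the three models does it satisfy this condition.

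In this paper we find the exact condition. For every $p$, for every regularization in a class containing the three above, and for every convex noncircular pipe in which the fluid moves, we prove that
\[
\big|\{|\nabla u_\gamma|\le\delta_\gamma\}\,\triangle\,\{\nabla u=0\}\big|\to0
\quad\Longleftrightarrow\quad
\delta_\gamma\to0\ \text{ and }\ \gamma\delta_\gamma\to\infty
\]
(Theorem \ref{th:convex}). Necessity holds in every simply connected noncircular pipe (Theorem \ref{th:rigid}). The standard regularizations therefore fall into two classes (Corollary \ref{cor:main}). Those that coincide with the exact law at large shear rates, as the Huber regularization does, give the correct rigid zones only in a circular pipe. Those that never coincide with it, such as the models of Papanastasiou and Bercovier--Engelman, give the correct rigid zones in every convex pipe.

For the negative result, we show that a bound on $\gamma|\nabla u_\gamma|$ in most of the plug produces a weak solution of an overdetermined problem of Serrin type \cite{Ser}. The main tool is an estimate of the shear rate along level curves, which requires no regularity of the yield surface. Integral identities in the spirit of Weinberger \cite{Wei} and of Brandolini, Nitsch, Salani and Trombetti \cite{BNST} then show that the plug consists of discs. This information must still be carried from the plug to the wall, although ellipticity is lost on the yield surface. We do so by a topological argument for saddle functions.

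For the positive result, we first show that a convex pipe has no rigid zone moving at an intermediate speed. Here we combine the nodal line argument of Cabr\'e and Chanillo \cite{CC} with a maximum principle in hodograph variables. We then show that a failure of convergence would contradict uniqueness in one of two problems of Cheeger type.

Section \ref{sec:problem} introduces the exact and regularized problems. Section \ref{sec:neg} treats thresholds of order $1/\gamma$, and Section \ref{sec:convex} treats larger thresholds in convex pipes. In Section \ref{sec:appl} we apply both results to the usual regularizations. Section \ref{sec:concl} contains conclusions and open questions.

\section{Problem Statement and Regularization}\label{sec:problem}

We write $|G|$, $\Per(G)$ and $\chi_G$ for the area, the perimeter and the characteristic function of $G\subset\R^2$. Sets $G_\gamma$ converge in measure to $G$ if $|G_\gamma\triangle G|\to0$. The Cheeger constant $\mathfrak h(G)$ is the infimum of $\Per(F)/|F|$ over $F\subset G$ with $|F|>0$. Further, $B_r(x)$ is an open disc, $B_r=B_r(0)$, $z^\perp=(-z_2,z_1)$ and $p'=p/(p-1)$.

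Throughout, $\Omega\subset\R^2$ is a bounded, simply connected Lipschitz domain and $1<p<\infty$. The pressure drop $f$ and the yield stress $g$ are positive constants. The velocity $u$ is the unique solution of
\begin{equation}\label{eq:J}
\min_{v\in W_0^{1,p}(\Omega)}J(v):=\frac1p\int_\Omega|\nabla v|^p\,dx+g\int_\Omega|\nabla v|\,dx-\int_\Omega fv\,dx .
\end{equation}
We always assume that the fluid moves, that is, $u\not\equiv0$. By the coarea formula, this is equivalent to $\mathfrak h(\Omega)<f/g$. Functions in $W_0^{1,p}(\Omega)$ are extended by zero.

\subsection{The Stress and the Plug}

A \emph{stress} for $u$ is a field $\sigma=|\nabla u|^{p-2}\nabla u+\bw$ such that
\begin{equation}\label{eq:stress}
-\dv\sigma=f\ \text{ in }\Omega,\qquad |\bw|\le g,\qquad \bw=g\frac{\nabla u}{|\nabla u|}\ \text{ where }\nabla u\ne0 .
\end{equation}
At least one stress exists \cite[Sec.~2.1]{GA}. The function $u$ is nonnegative and continuous on $\overline\Omega$, and it vanishes on $\partial\Omega$ \cite[Ch.~7]{Giu}. By a theorem of Tsubouchi \cite{Tsu}, $u\in C^1(\Omega)$.

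\begin{defn}
The active set, the inactive set and the plug are
\[
\cA:=\{x\in\Omega:\nabla u(x)\ne0\},\qquad \cI:=\Omega\setminus\cA,\qquad P:=\{u=M\},\quad\text{where }M:=\max u .
\]
\end{defn}

The set $\cI$ is the union of all rigid zones. In the open set $\cA$ the equation is elliptic with analytic structure, so $u$ is real analytic there.

The change of variables $x=(g/f)\tilde x$, $u=(g^{p'}/f)\tilde u$ reduces the problem to $f=g=1$. It only multiplies the regularization parameters and thresholds below by fixed constants. \emph{In all proofs and auxiliary results we therefore take $f=g=1$.} The following facts go back to Mosolov and Miasnikov \cite{MM}.

\begin{lem}\label{lem:plug}
The plug satisfies $|P|\ge4\pi$ and $\Per(P)\le|P|$, and $\R^2\setminus P$ is connected.
\end{lem}

\begin{proof}
For $0<t<M$, test \eqref{eq:stress} with $h=(u-t)_+/(M-t)$. This gives $\int|\nabla h|\le\int h$. By the H\"older and Sobolev inequalities, $\int h\le(|\{u>t\}|/4\pi)^{1/2}\int|\nabla h|$. The first two claims follow as $t\uparrow M$.

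Suppose that $G$ is a bounded component of $\R^2\setminus P$. Since $\R^2\setminus\Omega$ is connected, $\overline G\subset\Omega$. Testing with $(M-u)\chi_G$ gives $\int_G(M-u)=-\int_G\sigma\cdot\nabla u\le0$, which is impossible.
\end{proof}

\subsection{A Class of Regularizations}

\begin{defn}
A profile is a concave function $\theta:[0,\infty)\to[0,1]$, with $\theta(0)=0$ and $\theta(t)\to1$ as $t\to\infty$, which is $C^1$ on the interval $\{t\ge0:\theta(t)<1\}$. It saturates if $\theta(t)=1$ for some finite $t$.
\end{defn}

A profile is nondecreasing and Lipschitz, and $\theta'>0$ where $\theta<1$. We fix a profile and set $\Psi(\xi):=\int_0^{|\xi|}\theta(t)\,dt$. For $\gamma>0$, let $u_\gamma\ge0$ be the unique solution of
\begin{equation}\label{eq:Jg}
\min_{v\in W_0^{1,p}(\Omega)}J_\gamma(v):=\frac1p\int_\Omega|\nabla v|^p\,dx+\frac{g^2}{\gamma}\int_\Omega\Psi\Big(\frac{\gamma\nabla v}{g}\Big)dx-\int_\Omega fv\,dx .
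\end{equation}
Its optimality system is
\begin{equation}\label{eq:stressg}
-\dv\sigma_\gamma=f,\qquad \sigma_\gamma=|\nabla u_\gamma|^{p-2}\nabla u_\gamma+\bw_\gamma,\qquad \bw_\gamma=g\,\theta\Big(\frac{\gamma|\nabla u_\gamma|}{g}\Big)\frac{\nabla u_\gamma}{|\nabla u_\gamma|}.
\end{equation}
The saturating profile $\theta(t)=\min\{t,1\}$ gives exactly the Huber problem of \cite{GA}, whose regularized inactive set is $\{\gamma|\nabla u_\gamma|<g\}$.

\begin{lem}\label{lem:conv}
Let $|W_j(s)-s^p/p-s|\le\epsilon_j(1+s^p)$ for $s\ge0$, where $\epsilon_j\to0$. Let $\Omega_j\subset\Omega$ be open sets which eventually contain each compact subset of $\Omega$. If $u_j$ minimizes $\int_{\Omega_j}(W_j(|\nabla v|)-v)$ in $W_0^{1,p}(\Omega_j)$, then $u_j\to u$ in $W_0^{1,p}(\Omega)$. In particular, $u_\gamma\to u$ in $W_0^{1,p}(\Omega)$.
\end{lem}

\begin{proof}
The sequence is bounded. Comparison with functions in $C_c^\infty(\Omega)$ shows that $J(u_j)\to J(u)$, so $u_j\rightharpoonup u$. Each term of $J$ is weakly lower semicontinuous, hence $\|\nabla u_j\|_{L^p}\to\|\nabla u\|_{L^p}$ and the convergence is strong. The last claim follows from the bound $0\le|z|-\Psi(\gamma z)/\gamma\le L/\gamma+(1-\theta(L))|z|$, valid for all $L>0$.
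\end{proof}

The same proof applies to approximations of $J_\gamma$ with $\gamma$ fixed. We shall approximate by \emph{smooth laws}, that is, odd functions $\tau\in C^\infty(\R)$ with $\tau'>0$ and with $\tau'(s)$ comparable to $s^{p-2}$ for $s\ge1$. For such a law, the solution of
\begin{equation}\label{eq:smooth}
-\dv\Big(\tau(|\nabla v|)\frac{\nabla v}{|\nabla v|}\Big)=1,\qquad v\in W_0^{1,p}(\Omega),
\end{equation}
is smooth in $\Omega$, and it is smooth up to the boundary if $\partial\Omega$ is smooth (by \cite{Lie} and Schauder theory). We also use the standard local Lipschitz estimate for equations that are uniformly elliptic at large gradients (see \cite{FFM,Tsu0}). It bounds $|\nabla v|$ on compact subsets of $\Omega$ in terms of $\|\nabla v\|_{L^p}$ and of the constants comparing $\tau'(s)$ and $\tau(s)/s$ with $s^{p-2}$ for $s\ge1$.

\section{Thresholds of Order $1/\gamma$}\label{sec:neg}

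In this section we suppose that there are $K_0>0$ and $\gamma_k\to\infty$ such that
\begin{equation}\label{eq:hyp}
\big|P\cap\{\gamma_k|\nabla u_{\gamma_k}|>K_0\}\big|\to0 ,
\end{equation}
and we prove that $\Omega$ is a disc. We set $K:=K_0+1$. Constants denoted by $C$ do not depend on $k$.

Let $\theta_k$ be the convolution of the odd extension of $\theta$ with an even mollifier of width $\epsilon_k\le1/k$, and put
\[
\tau_k(m):=\big(\epsilon_k^2+m^2/\gamma_k^2\big)^{(p-2)/2}\,m/\gamma_k+\theta_k(m).
\]
Let $u_k$ solve \eqref{eq:smooth} for the smooth law $s\mapsto\tau_k(\gamma_ks)$. We write
\[
v_k:=\gamma_ku_k,\qquad m:=|\nabla v_k|,\qquad \sigma_k:=\tau_k(m)\nabla v_k/m ,
\]
and we choose $\epsilon_k$ so small that $\gamma_k\|\nabla u_k-\nabla u_{\gamma_k}\|_{L^p}\to0$. Then
\begin{equation}\label{eq:hyp2}
|P\cap\{m\ge K\}|\to0 .
\end{equation}
On $[0,K+1]$, the functions $\tau_k$ converge uniformly to $\theta$ and satisfy $\tau_k(m)\le Cm^{\min\{1,p-1\}}$.

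Concavity of $\theta$ gives $m\theta_k'(m)\le C$, so the local Lipschitz estimate for $u_k$ is uniform in $k$. Hence $u_k\to u$ locally uniformly as well as in $W_0^{1,p}(\Omega)$. Along a subsequence, $\sigma_k$ converges weakly$^*$ in $L^\infty_{\rm loc}(\Omega)$ to a stress $\sigma$ for $u$. Since $\dv\sigma_k=-1$, we may write
\begin{equation}\label{eq:stream}
\sigma_k+\frac x2=(\nabla\phi_k)^\perp,\qquad \sigma+\frac x2=(\nabla\phi)^\perp,\qquad \phi_k\to\phi\ \text{ locally uniformly in }\Omega .
\end{equation}

\subsection{An Estimate Along Level Curves}

The equation implies $D^2v_k\neq0$, so the set $\{m=0\}$ is null. Outside it we put $\bn=\nabla v_k/m$, $\bt=\bn^\perp$, $\kappa=\dv\bn$, $m_n=\bn\cdot\nabla m$ and $m_t=\bt\cdot\nabla m$. Then $\partial_\bt\bn=\kappa\bt$, and the symmetry of $D^2v_k$ gives $\partial_\bn\bn=(m_t/m)\bt$. We abbreviate $\tau=\tau_k(m)$. In the frame $(\bn,\bt)$,
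\begin{equation}\label{eq:frame}
D\sigma_k=\begin{pmatrix}\tau'm_n&\tau'm_t\\ \tau m_t/m&\tau\kappa\end{pmatrix},\qquad
Q:=\tr\big[(D\sigma_k)^2\big]=(\tau'm_n)^2+\frac{2\tau\tau'}{m}m_t^2+(\tau\kappa)^2 .
\end{equation}
Since $\tr D\sigma_k=-1$, we have $1-2\det D\sigma_k=Q\ge\frac12$. In particular,
\begin{equation}\label{eq:saddle}
\det D^2\phi_k=\det D\sigma_k-\tfrac14\le0\quad\text{in }\Omega .
\end{equation}

The coefficient $\tau'$ may tend to zero on $(K,K+1)$, so a bound for $Q$ does not control $m_t$ pointwise. The next estimate holds nevertheless.

\begin{lem}\label{lem:tang}
For each compact set $\Sigma\subset\Omega$,
\[
\int_{\Sigma\cap\{K<m<K+1\}}(m_t^2+\kappa^2)\,dx\le C .
\]
\end{lem}

\begin{proof}
Let $\eta\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ on $\Sigma$. As $\dv\sigma_k$ is constant, every locally Lipschitz field $F$ satisfies
\begin{equation}\label{eq:null}
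\int\eta^2\tr(D\sigma_k\,DF)=-\int(D\sigma_k\,F)\cdot\nabla(\eta^2).
\end{equation}
Take $F=\sigma_k$, use $D\sigma_k\,\sigma_k=\dv(\sigma_k\otimes\sigma_k)+\sigma_k$, and integrate by parts again. This classical step (cf.~\cite{CM}) gives $\int\eta^2Q\le C$.

Next take $F=\ell(m)\sigma_k$, where
\[
\ell(m):=\int_{\min\{m,K+1\}}^{K+1}\frac{\tau_k(r)^2}{r}\,dr\le C .
\]
We have $\tr(D\sigma_kDF)=\ell Q+\ell'\,(D\sigma_k\sigma_k)\cdot\nabla m$ and $D\sigma_k\sigma_k=\tau\tau'm_n\bn+(\tau^2m_t/m)\bt$. Hence \eqref{eq:null} gives
\[
\int_{\{m<K+1\}}\eta^2\Big(\frac{\tau^3\tau'}{m}m_n^2+\frac{\tau^4}{m^2}m_t^2\Big)
\le C\int\eta^2Q+C\int_{\{m<K+1\}}\eta\Big(Q^{1/2}+\frac{\tau^2}{m}|m_t|\Big).
\]
By Young's inequality, the left side is bounded. Finally, $\tau\ge\theta(K)/2$ on $\{m>K\}$ for large $k$, and $(\tau\kappa)^2\le Q$.
\end{proof}

\subsection{An Overdetermined Problem in the Plug}

The convex conjugate of $\Psi$ satisfies $\Psi^*(D\Psi(\xi))=|\xi|\theta(|\xi|)-\Psi(\xi)$. On the closed disc of radius $\theta(K)$, it is $C^1$, radial, and strictly increasing in the radius. Its maximum on that disc is
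\[
c:=K\theta(K)-\int_0^K\theta(t)\,dt>0 .
\]
In the open unit disc, $\Psi^*$ is $C^2$ with positive definite Hessian, and $D\Psi^*$ is the inverse of $D\Psi$.

\begin{prop}\label{prop:over}
There is a Lipschitz function $V\ge0$ on $\R^2$, vanishing outside $P$, such that $|\nabla V|\le K$, $\sigma=D\Psi(\nabla V)$ a.e.~in $P$, and
\begin{equation}\label{eq:poho}
\int_P\Big(c-\Psi^*(\sigma)-\frac V2\Big)dx=0 .
\end{equation}
\end{prop}

\begin{proof}
Let $\Sigma=\{u\ge M/2\}$ and $\beta_k=\|u_k-u\|_{L^\infty(\Sigma)}+\gamma_k^{-1/2}$. Define
\[
h_k:=\chi_\Sigma\min\{1,(u_k-M+2\beta_k)_+/\beta_k\},\qquad \rho(m):=\min\{1,(K+1-m)_+\}.
\]
For large $k$, the function $h_k$ is Lipschitz, equals $1$ on $P$, and vanishes where $u\le M-3\beta_k$. Thus $|\{h_k>0\}\setminus P|\to0$. By \eqref{eq:hyp2}, the area of $Z_k:=\{h_k>0,\ K<m<K+1\}$ tends to zero, and Lemma \ref{lem:tang} yields
\begin{equation}\label{eq:small}
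\int_{Z_k}(1+|m_t|+|\kappa|)\,dx\to0 .
\end{equation}

\emph{Construction of $V$.} The fields $F_k:=h_k\rho(m)\nabla v_k$ are uniformly bounded. Since $\nabla h_k$ is parallel to $\nabla v_k$, we have $|\curl F_k|=h_km|m_t|\chi_{Z_k}$. Therefore $\curl F_k\to0$ in $L^1(\R^2)$. Along a subsequence, $F_k$ converges weakly$^*$ to a gradient $\nabla V$, which vanishes outside $P$ and satisfies $|\nabla V|\le K$. As $\R^2\setminus P$ is connected, we may take $V=0$ there.

\emph{Identification of the stress.} We use the div--curl argument. By \eqref{eq:stream} and \eqref{eq:stress},
\begin{equation}\label{eq:divcurl}
\int\sigma_k\cdot F_k=-\frac12\int x\cdot F_k-\int\phi_k\curl F_k\ \longrightarrow\ \int V=\int\sigma\cdot\nabla V .
\end{equation}
Moreover, $\sigma_k-D\Psi(F_k)\to0$ in $L^2(P)$ by \eqref{eq:hyp2}. It follows that
\[
\int_P\big(D\Psi(F_k)-D\Psi(\nabla V)\big)\cdot(F_k-\nabla V)\to0 .
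\]
Since $\Psi$ is convex with Lipschitz gradient,
\begin{equation}\label{eq:coco}
|D\Psi(\xi)-D\Psi(\xi')|^2\le C\big(D\Psi(\xi)-D\Psi(\xi')\big)\cdot(\xi-\xi').
\end{equation}
Hence $\sigma_k\to\sigma=D\Psi(\nabla V)$ strongly in $L^2(P)$. Testing \eqref{eq:stress} with $\min\{V,0\}$ shows that $V\ge0$.

\emph{Proof of \eqref{eq:poho}.} Put $W=\int_0^m\tau_k$ and $c_k=K\tau_k(K)-\int_0^K\tau_k$, so that $c_k\to c$. We truncate the energy--momentum tensor by setting
\[
T_k:=\begin{cases} m\tau\,\bn\otimes\bn-(W+c_k)I&\text{if }m\le K,\\ -K\tau_k(K)\rho(m)\,\bt\otimes\bt&\text{if }m\ge K.\end{cases}
\]
The two expressions agree at $m=K$, so $T_k$ is locally Lipschitz. It is also symmetric and uniformly bounded. On $\{m\le K\}$, the equation gives
\[
\dv T_k=-\nabla v_k,\qquad \tr T_k=2(m\tau-W-c_k)-\sigma_k\cdot\nabla v_k .
\]
On $Z_k$, we have $|\dv T_k|\le C(|m_t|+|\kappa|)$, because
\[
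\dv(\rho\,\bt\otimes\bt)=(\rho'-\rho/m)m_t\,\bt-\rho\kappa\,\bn .
\]
Finally, $T_k\nabla h_k=0$ where $m\ge K$, while $|\nabla h_k|\le K\gamma_k^{-1/2}$ where $m<K$.

Now consider the identity
\[
0=\int\dv(h_kT_kx)=\int h_k\tr T_k+\int h_k\,x\cdot\dv T_k+\int x\cdot T_k\nabla h_k .
\]
The last integral tends to zero. By \eqref{eq:small}, the middle one equals $-\int x\cdot F_k+o(1)$ and tends to $2\int V$. The strong convergence of $\sigma_k$ implies that $m\tau-W\to\Psi^*(\sigma)$ in measure on $P$. Together with \eqref{eq:divcurl}, this shows that $\int h_k\tr T_k\to2\int_P(\Psi^*(\sigma)-c)-\int V$. Adding the three limits gives \eqref{eq:poho}.
\end{proof}

The function $V$ thus solves a Dirichlet problem in the plug, and \eqref{eq:poho} is the Pohozaev identity of a solution whose conormal derivative is also constant.

\begin{prop}\label{prop:disc}
There is a point $x_0$ such that $\overline B_2(x_0)\subset P$ and $\sigma=-(x-x_0)/2$ in $B_2(x_0)$.
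\end{prop}

\begin{proof}
Let $O=\{V>0\}$. In this open set $\dv D\Psi(\nabla V)=-1$, so difference quotients and \eqref{eq:coco} give $\sigma\in H^1_{\rm loc}(O)$. We claim that, a.e.~in $O$,
\begin{equation}\label{eq:newton}
\nabla[\Psi^*(\sigma)]=(D\sigma)^{\top}\nabla V,\qquad \det D\sigma\le\tfrac14,\qquad \det D\sigma=\tfrac14\ \Rightarrow\ D\sigma=-\tfrac12I .
\end{equation}
At almost every point of $\{|\sigma|=1\}$ we have $(D\sigma)^\top\sigma=0$. There, both sides of the first identity vanish and $\det D\sigma=0$.

On $\{|\sigma|<1\}$ we have $\nabla V=D\Psi^*(\sigma)$, which gives the first identity. For $\chi\in C_c^\infty(B_1)$, take the curl of both sides of $\chi(\sigma)\nabla V=(\chi D\Psi^*)(\sigma)$. The result is that $D^2\Psi^*(\sigma)D\sigma$ is symmetric a.e.~on $\{|\sigma|<1\}$. So $D\sigma$ is the product of a positive definite matrix and a symmetric one, and it is diagonalizable with real eigenvalues. Its trace is $-1$, and \eqref{eq:newton} follows.

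Let $h$ be smooth and convex, with $h=0$ on $[0,\epsilon]$ and $h'=1$ on $[2\epsilon,\infty)$. Then $h(V)$ has compact support in $O$. In the sense of distributions, $1-2\det D\sigma=\dv(D\sigma\,\sigma)$. Two integrations by parts give
\begin{align*}
\int h(V)(1-2\det D\sigma)&=\int h'(V)\,\sigma\cdot\nabla\big[c-\Psi^*(\sigma)\big]\\
&=\int\big(c-\Psi^*(\sigma)\big)\big(h'(V)-h''(V)\,\sigma\cdot\nabla V\big)\le\int_P\big(c-\Psi^*(\sigma)\big)=\frac12\int V .
\end{align*}
Consequently $\int h(V)(1-4\det D\sigma)\le\int(V-h(V))$, and the right side tends to zero with $\epsilon$. By \eqref{eq:newton}, $D\sigma=-\frac12I$ in $O$.

On each component $O_j$ of $O$ we thus have $\sigma=-(x-x_j)/2$. By \eqref{eq:newton}, $\Psi^*(\sigma)+V/2$ is constant on $O_j$. As $V=0$ on $\partial O_j$, the component is a disc $B_{r_j}(x_j)$ with $r_j\le2\theta(K)$. The constant is at most $c$, with equality only if $r_j=2\theta(K)$. Almost everywhere in $P\setminus O$, the integrand of \eqref{eq:poho} equals $c>0$. Hence \eqref{eq:poho} forces $|P\setminus O|=0$ and $r_j=2\theta(K)$ for all $j$.

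Up to a null set, $P$ is therefore a finite, nonempty, disjoint union of discs of radius $2\theta(K)$. The inequality $\Per(P)\le|P|$ then gives $\theta(K)=1$.
\end{proof}

\subsection{Continuation from a Circular Plug}

We take $x_0=0$ and normalize $\phi$ so that it vanishes on $\overline B_2$.

\begin{defn}
A Lipschitz function $\varphi$ is a saddle function if neither of the functions $\pm\varphi+\lambda+\epsilon|x|^2$ has a local maximum, for any affine $\lambda$ and any $\epsilon>0$. A point $z$ is regular for a Lipschitz function $\varphi$ if there is a vector $d$ such that $d\cdot\nabla\varphi\ge1$ a.e.~near $z$.
\end{defn}

Regular points form an open set, and they are never local extrema.

\begin{lem}\label{lem:top}
Let $R>2$, and let $\varphi$ be a saddle function on $B_R$ which vanishes on $\overline B_2$. Then, for every $r>2$ sufficiently close to $2$, the circle $\partial B_r$ contains a point which is not regular for $\varphi$.
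\end{lem}

\begin{proof}
Call a radius regular if all points of its circle are regular. Suppose that regular radii accumulate at $2$. Fix $2<r_1<r_0<r_2<R$ with $r_0$ regular. Near a regular zero of $\varphi$, the set $\{\varphi>0\}$ is the region above a Lipschitz graph. We can therefore cover $\partial B_{r_0}$ by open sets $U_1,\dots,U_{N-1}\subset B_{r_2}\setminus\overline B_{r_1}$ such that each $U_i\cap\{\varphi>0\}$ is connected or empty.

Let $a_1,b_1,\dots,a_N,b_N$ be the consecutive vertices of a regular $2N$-gon inscribed in $\partial B_2$, and set
\[
\lambda_j(x)=4-\delta-x\cdot a_j,\qquad \mu_i(x)=x\cdot b_i-4+\delta .
\]
For $\delta>0$ we have $\lambda_j(a_j)<0<\mu_i(b_i)$. Since $|a_j+b_i|<4$, we can choose $\delta>0$ and a regular radius $r\in(2,r_1)$ such that
\begin{equation}\label{eq:order}
\mu_i<\lambda_j\quad\text{on }\overline B_r,\ \text{ for all }i,j .
\end{equation}
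Choose $r'\in(2,r)$ such that the annulus $\Sigma=\{r'\le|x|\le r\}$ consists of regular points. Let $\chi\ge0$ be smooth, equal to $1$ on $B_{r'}$ and to $0$ outside $B_r$. For small $t>0$, all points of $\Sigma$ are also regular for
\[
\varphi_j^+:=\varphi-t\chi\lambda_j\qquad\text{and}\qquad \varphi_i^-:=t\chi\mu_i-\varphi .
\]
They remain regular after adding $\epsilon|x|^2$ with $\epsilon$ small. Away from $\Sigma$, these functions locally differ from $\pm\varphi$ by affine functions. Hence $\varphi_j^\pm+\epsilon|x|^2$ has no local maximum for small $\epsilon>0$, and no component of $\{\varphi_j^\pm>0\}$ is relatively compact in $B_R$.

It follows that each $a_j$ is joined to $\partial B_{r_0}$ by a path in $\{\varphi_j^+>0\}\cap\overline B_{r_0}$, and that each $b_i$ is joined to $\partial B_{r_2}$ by a path $\Gamma_i$ in $\{\varphi_i^->0\}$. Two of the first $N$ paths end in the same set $U_i\cap\{\varphi>0\}$. So for some $j\ne l$ there is a path
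\[
\Gamma\subset B_{r_2}\cap\big(\{\varphi_j^+>0\}\cup\{\varphi_l^+>0\}\big)
\]
from $a_j$ to $a_l$. Close it with the chord $[a_l,a_j]$ to obtain a loop in $B_{r_2}$.

By \eqref{eq:order}, each sum $\varphi_j^++\varphi_i^-$ is nonpositive, so no $\Gamma_i$ meets $\Gamma$. Also by \eqref{eq:order}, each $\mu_i$ is negative at $a_j$ and $a_l$, so no $\Gamma_i$ meets the chord. Hence the loop has winding number zero about both $b_j$ and $b_l$.

On the other hand, $\lambda_j$ and $\lambda_l$ are positive on $[b_j,b_l]$, so this segment does not meet $\Gamma$. It crosses the chord exactly once, transversally. The two winding numbers therefore differ by one, which is a contradiction.
\end{proof}

\begin{thm}\label{th:rigid}
Let $\Omega$ be a bounded, simply connected Lipschitz domain which is not a disc, and suppose that $u\not\equiv0$. Then, for every $1<p<\infty$, every profile $\theta$ and every $K_0>0$,
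\[
\liminf_{\gamma\to\infty}\big|P\cap\{\gamma|\nabla u_\gamma|>K_0\}\big|>0 .
\]
\end{thm}

\begin{proof}
Otherwise \eqref{eq:hyp} holds, and by Proposition \ref{prop:disc} we may assume that $\phi=0$ on $\overline B_2\subset P$.

First, $\phi$ is a saddle function. Indeed, suppose that $\pm\phi+\lambda+\epsilon|x|^2$ has a local maximum at $z$. Subtracting $\frac\epsilon2|x-z|^2$ makes it strict. Uniform convergence then gives a point where $\pm D^2\phi_k\le-\epsilon I$, contrary to \eqref{eq:saddle}.

In $\cA$, the function $\phi$ is analytic and $D\sigma=\mathsf A\,D^2u$, where $\mathsf A$ is the positive definite Hessian of $|z|^p/p+|z|$ at $z=\nabla u$. Thus $\mathsf A^{-1}(D\sigma+\frac12I)$ is symmetric. By \eqref{eq:stream}, this means that $\tr(\mathsf A\,D^2\phi)=0$. A nonconstant solution of such an equation in a planar domain has isolated critical points \cite{HW}.

Suppose that $\phi$ is nonconstant on every component of $\cA$. Then all but countably many points of $\cA$ are regular. Every $z\in\cI$ with $|z|>2$ is regular as well, because
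\[
(\nabla\phi)^\perp\cdot\frac z{|z|}\ \ge\ \frac{x\cdot z}{2|z|}-1-|\nabla u(x)|^{p-1},
\]
and the right side is continuous and positive at $x=z$. This contradicts Lemma \ref{lem:top}.

Hence $\sigma=-x/2$ on some component $\cA_0$ of $\cA$. On this component $|x|>2$ and
\[
\nabla u=-\big(|x|/2-1\big)^{1/(p-1)}\frac{x}{|x|}.
\]
Since $\nabla u$ is continuous and vanishes on $\partial\cA_0\cap\Omega$, that set lies in $\partial B_2$. The set $\Omega\setminus\overline B_2$ is connected, so it equals $\cA_0$. Thus $u$ is a strictly decreasing function of $|x|$ on $\overline\Omega\setminus B_2$. As $u=0$ on $\partial\Omega$, the domain is a disc, contrary to the assumption.
\end{proof}

\section{Larger Thresholds in Convex Pipes}\label{sec:convex}

In this section $\Omega$ is any bounded convex domain. We first describe the set $\cI$, then prove two uniqueness statements, and finally prove convergence.

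\subsection{The Rigid Zones}

We begin with the smooth problem. The uniqueness of the critical point below is obtained by the method of \cite{CC}, and the first inequality in \eqref{eq:two} is the gradient bound of Payne and Philippin \cite{PP}. Both come out of the computation needed for the last assertion.

\begin{lem}\label{lem:hodo}
Let $\partial\Omega$ be smooth with positive curvature, and let $v$ solve \eqref{eq:smooth} for a smooth law $\tau$. Put $s=|\nabla v|$, $\overline M=\max v$ and $\Lambda(s)=\int_0^sr\tau'(r)\,dr$. Then $v$ has a single critical point $x_0$, and
\begin{equation}\label{eq:two}
\Lambda(s)\le\overline M-v,\qquad -(x-x_0)\cdot\nabla v\ge s\tau(s).
\end{equation}
If $r^2\tau'(r)$ is nondecreasing for $r>0$, then also $s\ge c_0\,v(\overline M-v)$, where $c_0>0$ depends only on upper bounds for $\diam\Omega$, $\max s$ and $\max\tau(s)$.
\end{lem}

\begin{proof}
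\emph{Curves of constant direction.} Fix a unit vector $e$ and use coordinates along $(e,e^\perp)$, with subscripts denoting derivatives. The function $v_2$ solves a linear uniformly elliptic equation without a zero order term. By Hopf's lemma, it has exactly two zeros on $\partial\Omega$, at the points with outer normal $\pm e$. At both points $v_{22}<0$.

By the maximum principle, $\{v_2>0\}$ and $\{v_2<0\}$ are connected. An interior zero of $v_2$ with $\nabla v_2=0$ would be surrounded by at least four sectors of alternating sign \cite{HW}, which is then impossible in the plane. The maximum principle also excludes closed nodal curves. So $\{v_2=0\}$ is a single smooth arc. We parametrize it by $\dot x=(-v_{22},v_{12})$, so that it ends at the boundary point with normal $e$.

On the arc, write $\nabla v=-\lambda e$, and set $a=x\cdot e-\tau(\lambda)$ and $b=v+\Lambda(\lambda)$. The equation reads $\tau'v_{11}+(\tau/\lambda)v_{22}=-1$, where $\tau/\lambda$ means $\tau'(0)$ at $\lambda=0$. Therefore
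\begin{equation}\label{eq:ab}
\dot a=\frac{\tau}{\lambda}v_{22}^2+\tau'v_{12}^2>0,\qquad \dot b=-\lambda\dot a .
\end{equation}
All critical points of $v$ lie on the arc, and $a=x\cdot e$ at each of them. So two distinct critical points would have different values of $x\cdot e$ for every $e$, which is absurd. We place the origin at the unique critical point $x_0$.

The part of the arc beyond the origin is exactly the set where $-\nabla v/s=e$. From now on let $e=-\nabla v/s=(\cos\alpha,\sin\alpha)$ vary with $x\ne0$, so that $a$ and $b$ become functions of $x$. Integrating \eqref{eq:ab} from the origin gives
\begin{equation}\label{eq:ab2}
0<\overline M-b\le a\max s .
\end{equation}
This proves \eqref{eq:two}.

\emph{The hodograph equation.} Since $\nabla v_2\ne0$ and $\dot b\ne0$, the pair $(\alpha,b)$ is a local coordinate system away from the origin. Let $\varsigma=-\tau(s)e$ be the stress of $v$, and let $y=x+\varsigma$. Then $a=y\cdot e$ and $e\cdot dy=-db/s$. Hence
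\[
a_b=-1/s,\qquad y=ae+a_\alpha e^\perp,\qquad y_\alpha=(a+a_{\alpha\alpha})e^\perp .
\]
It follows that $\det(y_\alpha,y_b)=(a+a_{\alpha\alpha})/s$, whereas $\det(\varsigma_\alpha,\varsigma_b)=-\tau\tau's_b$. These determinants are equal, because $\tr D\varsigma=-1$ implies $\det(I+D\varsigma)=\det D\varsigma$. Writing $q=s\tau(s)\tau'(s)$ and $N=1/s$, and differentiating in $b$, we obtain
\begin{equation}\label{eq:hodo}
a+a_{\alpha\alpha}=-qs_b,\qquad N+N_{\alpha\alpha}=qs_{bb}+q's_b^2 .
\end{equation}
The extra hypothesis makes $sq$ nondecreasing in $s$, that is, $sq'/q\ge-1$.

\emph{The lower bound.} Let $\zeta=as$ and $\Phi(b)=c_1b(\overline M-b)$, where $c_1>0$ satisfies $c_1\overline M\le\frac12$ and $c_1\max s\,\max\tau\le1$. We claim that $\zeta\ge\Phi(b)$. The difference extends continuously by zero to the origin. On $\partial\Omega$ we have $b=\Lambda(s)\le s\tau$, so the claim holds there by \eqref{eq:ab2}.

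Suppose that $\zeta-\Phi(b)$ has a negative interior minimum. At that point $\zeta_\alpha=0$, $\zeta_{\alpha\alpha}\ge0$, $\zeta_b=\Phi'$ and $\zeta_{bb}\ge\Phi''$. Since $a=\zeta N$, equations \eqref{eq:hodo} give
\[
-qs_b\ge\zeta\,(qs_{bb}+q's_b^2).
\]
From $a_b=-1/s$ we get $as_b=1+\zeta_b$ and $\zeta s_{bb}=s\zeta_{bb}+s_b$. Substituting these and multiplying by $a/q$, we find
\[
0\ge2(1+\Phi')+\zeta\Phi''+\frac{sq'}q(1+\Phi')^2\ge1-(\Phi')^2-2c_1\Phi\ge1-\tfrac14-\tfrac18 .
\]
This contradiction proves the claim. Finally, $a\le\diam\Omega$ and $v\le b\le v+s\max\tau$. Hence
\[
s\diam\Omega\ge c_1v\,(\overline M-v-s\max\tau),
\]
which gives the stated bound, since $\overline M\le\max s\,\diam\Omega$.
\end{proof}

\begin{prop}\label{prop:zones}
Let $\Omega$ be convex and $S:=\{u>0\}$. Then $\cI=P\cup(\Omega\setminus S)$, the set $S$ is connected, and $P$ is convex.
\end{prop}

\begin{proof}
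Exhaust $\Omega$ by smooth domains $\Omega_\epsilon$ with positive boundary curvature, and apply Lemma \ref{lem:hodo} with
\[
\tau_\epsilon(s)=(p-1)\int_0^s(\epsilon^2+r^2)^{(p-2)/2}\,dr+\frac2\pi\arctan\frac s\epsilon .
\]
Here $s^2\tau_\epsilon'(s)$ is increasing. The solutions are uniformly bounded, by comparison with radial solutions in a large disc. The first inequality in \eqref{eq:two} then bounds their gradients. By Lemma \ref{lem:conv}, they converge to $u$ in $W_0^{1,p}(\Omega)$, and hence uniformly. In the limit we obtain a point $x_0$ and a constant $c_0>0$ such that
\begin{equation}\label{eq:three}
|\nabla u|^p\le p'(M-u),\qquad -(x-x_0)\cdot\nabla u\ge|\nabla u|,\qquad |\nabla u|\ge c_0\,u(M-u).
\end{equation}
The third inequality identifies $\cI$. By the second, $u$ is nonincreasing along every ray issuing from a point of $B_1(x_0)$. Thus $S$ and $P$ are star-shaped with respect to this disc. In particular, the interior $X$ of $P$ is dense in $P$ and star-shaped about $x_0$.

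Suppose that $P$ is not convex. Then there are $x_1,x_2\in X$ such that the closed triangle $T$ with vertices $x_0,x_1,x_2$ has an interior point outside $P$. The compact set $T\setminus X$ avoids the two sides through $x_0$. Take a point $y$ far away along the outer normal to the third side, and let $z$ be a point of $T\setminus X$ farthest from $y$. Then $z$ is interior to $T$. With $y'=2y-z$ and $R=|y'-z|$, we have
\[
T\setminus X\subset B_R(y')\cup\{z\}.
\]
Choose $r>0$ with $\overline B_{2r}(z)\subset T$, and put $d=(R-|x-y'|)_+$. On $\overline B_r(z)$ we have $\dist(x,P)\le d$. By the first inequality in \eqref{eq:three}, the function $(p'(M-u))^{1/p'}$ is $1$-Lipschitz. Hence $M-u\le d^{p'}/p'$ on $\overline B_r(z)$.

Let $\beta=1+1/R$ and $d_\epsilon=(d-\epsilon)_+$, and consider
\[
\underline u=M-\frac{\beta^{p'-1}}{p'}d_\epsilon^{\,p'},\qquad \underline\sigma=(1+\beta d_\epsilon)\frac{x-y'}{|x-y'|}.
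\]
This pair satisfies the constitutive relations in \eqref{eq:stress}, and $-\dv\underline\sigma\le1$ in $B_r(z)$. On $\partial B_r(z)$, we have $u=M$ near the points where $d=0$. At all other points of this circle, $M-u<\beta^{p'-1}d^{p'}/p'$. By compactness, $\underline u\le u$ on $\partial B_r(z)$ for small $\epsilon>0$. Testing with $(\underline u-u)_+$ gives $\underline u\le u$ in $B_r(z)$. But $\underline u=M$ near $z$, so $z\in X$, which is a contradiction.
\end{proof}

\subsection{Two Problems of Cheeger Type}

For $z\in BV(\R^2)$, let $\cE(z):=|Dz|(\R^2)-\int z$, and for a set $G$ let $\cE(G):=\Per(G)-|G|$. If $0\le z\le1$, the coarea formula gives $\cE(z)=\int_0^1\cE(\{z>t\})\,dt$. In this subsection, sets are identified if they differ by a null set.

We use the following known result (\cite{KL} and \cite[Th.~2.3]{LS}). \emph{Let $G\subset\R^2$ be bounded, open and convex, with $\mathfrak h(G)\le1$. Then $G$ contains a disc of radius larger than $1$, and the union of all unit discs in $G$ is the only minimizer of $\cE$ with positive area among the subsets of $G$.}

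\begin{lem}\label{lem:cheeger}
Let $\Omega$ be convex, and let $z\in BV(\R^2)$ satisfy $0\le z\le\chi_\Omega$.
\begin{enumerate}
\item[(i)] If $z=0$ outside $P$ and $\cE(z)\le0$, then $z$ is constant on $P$.
\item[(ii)] The set $S$ is convex. If $z=1$ on $S$ and $\cE(z)\le\cE(S)$, then $z=\chi_S$.
\end{enumerate}
\end{lem}

\begin{proof}
If $G$ has finite perimeter and lies in a bounded convex domain, then $\chi_G$ is a strict $BV$ limit of smooth functions $0\le\varphi\le1$ with compact support in that domain. It suffices to contract towards an interior point and mollify.

(i) Any stress satisfies $|\sigma|\le1$ on $P$. Hence $\int\varphi=\int\sigma\cdot\nabla\varphi\le\int|\nabla\varphi|$ for $\varphi$ supported in $P$, and so $\cE(G)\ge0$ for all $G\subset P$. By Lemma \ref{lem:plug}, $\cE(P)=0$ and $\mathfrak h(P)=1$. As $P$ is convex, it is the only minimizer with positive area. By the coarea formula, almost every superlevel set of $z$ is either null or equal to $P$.

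(ii) Let $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$. We have
\[
J(\max\{u,\epsilon\varphi\})+J(\min\{u,\epsilon\varphi\})=J(u)+J(\epsilon\varphi),
\]
so the minimality of $u$ gives $J(\min\{u,\epsilon\varphi\})\le J(\epsilon\varphi)$. Divide by $\epsilon$ and let $\epsilon\downarrow0$ to get $\cE(\varphi\chi_S)\le\cE(\varphi)$. By approximation and lower semicontinuity,
\begin{equation}\label{eq:super}
\cE(G\cap S)\le\cE(G)\qquad\text{for all }G\subset\Omega .
\end{equation}
Let $U$ be the union of the unit discs in $\Omega$. Since $\mathfrak h(\Omega)<1$, it is the unique minimizer of $\cE$ in $\Omega$, and \eqref{eq:super} gives $U\subset S$. Also by \eqref{eq:super}, $S$ minimizes $\cE$ in the class $\{G:S\subset G\subset\Omega\}$. By the coarea formula, it remains to prove that every minimizer $F$ in this class is convex and equal to $S$.

The connected open set $S$ lies in one indecomposable component $F_0$ of $F$ \cite{ACMM}. The remainder $F'=F\setminus F_0$ satisfies $\cE(F')=\cE(F)-\cE(F_0)\le0$. Then $\cE(U\cup F')\le\cE(U)$, so $F'$ is null. Passing to the convex hull does not increase the perimeter of an indecomposable planar set \cite{FF}. Therefore $F$ is convex, and in particular so is $S$.

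Let $H_G$ denote the support function of a convex set $G$, and put $\omega=H_F-H_S\ge0$ on the unit circle. The function $t\mapsto\cE((1-t)S+tF)$ is a polynomial of degree at most two, and the coefficient of $t^2$ is $\frac12\int_0^{2\pi}((\omega')^2-\omega^2)$. It attains its minimum over $[0,1]$ at both endpoints. Hence
\begin{equation}\label{eq:wirt}
\int_0^{2\pi}\big((\omega')^2-\omega^2\big)\le0 .
\end{equation}

We claim that $\omega$ vanishes somewhere in each open half circle $\{\nu:\nu\cdot d>0\}$. Among the discs $B_1(x)\subset\Omega$, choose one that maximizes $x\cdot d$. Let $\mathcal N$ be the compact set of unit vectors $\nu$ with $x\cdot\nu+1=H_\Omega(\nu)$. Since $B_1(x)\subset S\subset F\subset\Omega$, we have $\omega=0$ on $\mathcal N$. This set contains no pair of opposite vectors, as $\Omega$ contains a larger disc. If $\nu\cdot d\le0$ on $\mathcal N$, there would thus be a vector $d'$ close to $d$ with $\nu\cdot d'<0$ on $\mathcal N$. The disc could then be moved in the direction $d'$, increasing $x\cdot d$. This proves the claim.

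Every component of $\{\omega>0\}$ therefore has length less than $\pi$. Wirtinger's inequality on each component, together with \eqref{eq:wirt}, gives $\omega\equiv0$.
\end{proof}

\subsection{Convergence of the Regularized Rigid Zones}

\begin{thm}\label{th:convex}
Let $\Omega$ be bounded and convex, and suppose that $u\not\equiv0$. Let $1<p<\infty$, let $\theta$ be any profile, and let $\delta_\gamma>0$. If
\begin{equation}\label{eq:cond}
\delta_\gamma\to0\qquad\text{and}\qquad\gamma\delta_\gamma\to\infty\qquad\text{as }\gamma\to\infty,
\end{equation}
then $\{x\in\Omega:|\nabla u_\gamma|\le\delta_\gamma\}$ converges in measure to $\cI$. If $\Omega$ is not a disc, then \eqref{eq:cond} is also necessary.
\end{thm}

\begin{proof}
Write $s_\gamma=|\nabla u_\gamma|$, and recall that $s_\gamma\to|\nabla u|$ in $L^p(\Omega)$.

\emph{Necessity.} If $\delta_\gamma\ge\delta>0$ along a sequence, then the sets $\{s_\gamma\le\delta_\gamma\}$ asymptotically contain the nonempty open set $\{0<|\nabla u|<\delta\}$. If $\gamma\delta_\gamma$ is bounded along a sequence, then convergence fails by Theorem \ref{th:rigid}.

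\emph{Sufficiency.} Since $\delta_\gamma\to0$, we have $|\cA\cap\{s_\gamma\le\delta_\gamma\}|\to0$. By Proposition \ref{prop:zones}, it remains to show that $\{s_\gamma>\delta_\gamma\}$ meets $P$ and $\Omega\setminus S$ in sets of vanishing area. We may pass to subsequences freely.

Let $t_\gamma=(\delta_\gamma/\gamma)^{1/2}$, so that $\gamma t_\gamma\to\infty$ and $t_\gamma/\delta_\gamma\to0$. For levels $k_\gamma\ge0$ to be chosen, put
\[
h_\gamma:=\min\{1,(u_\gamma-k_\gamma)_+/t_\gamma\}.
\]
With $L=(\gamma t_\gamma)^{1/2}$, we have $\sigma_\gamma\cdot\nabla h_\gamma\ge\theta(L)(|\nabla h_\gamma|-1/L)$. Test \eqref{eq:stressg} with $\varphi h_\gamma$, where $0\le\varphi\le1$ is a fixed Lipschitz function. Since $L\to\infty$, we obtain
\begin{equation}\label{eq:layer}
\int\varphi|\nabla h_\gamma|\le\int\varphi h_\gamma+\int h_\gamma|\sigma_\gamma||\nabla\varphi|+o(1).
\end{equation}
The choice $\varphi=1$ shows that, along a subsequence, $h_\gamma\to z$ in $L^1(\R^2)$ with $\cE(z)\le0$. By Chebyshev's inequality, it also gives
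\begin{equation}\label{eq:cheb}
\big|\{0<h_\gamma<1,\ s_\gamma>\delta_\gamma\}\big|\le Ct_\gamma/\delta_\gamma\to0 .
\end{equation}

\emph{The plug.} Choose $k_\gamma$ so that $k_\gamma+t_\gamma/2$ is a median of $u_\gamma$ on $P$. Then $k_\gamma\to M$, so $z=0$ outside $P$. By Lemma \ref{lem:cheeger}(i), $z$ is constant on $P$, and the choice of the median makes this constant $\frac12$. Hence $|P\setminus\{0<h_\gamma<1\}|\to0$. Now \eqref{eq:cheb} gives $|P\cap\{s_\gamma>\delta_\gamma\}|\to0$.

\emph{The dead zones.} Choose $k_\gamma=0$, so that $z=1$ on $S$. Let $\varphi=\min\{1,\dist(\cdot,S)/r\}$ and $z_\gamma=1-\varphi(1-h_\gamma)$ on $\R^2$. Then
\[
|\nabla z_\gamma|\le\varphi|\nabla h_\gamma|+(1-h_\gamma)|\nabla\varphi| .
\]
We have $\nabla\varphi=0$ on $S$, $|\sigma_\gamma|\le1+s_\gamma^{p-1}$, and $s_\gamma\to0$ in $L^p(\Omega\setminus S)$. Thus \eqref{eq:layer} yields
\[
\limsup_{\gamma\to\infty}\int|\nabla z_\gamma|\le\int\varphi z+\int|\nabla\varphi| .
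\]
As $S$ is convex, $\int|\nabla\varphi|\to\Per(S)$ when $r\downarrow0$. Lower semicontinuity, first in $\gamma$ and then in $r$, gives
\[
|Dz|(\R^2)\le\int_{\Omega\setminus S}z+\Per(S),
\]
that is, $\cE(z)\le\cE(S)$. By Lemma \ref{lem:cheeger}(ii), $z=\chi_S$, and so $|\{h_\gamma=1\}\setminus S|\to0$. Moreover, $s_\gamma=0$ a.e.~on $\{h_\gamma=0\}=\{u_\gamma=0\}$. Together with \eqref{eq:cheb}, this shows that $|\{s_\gamma>\delta_\gamma\}\setminus S|\to0$.
\end{proof}

\section{Application to the Usual Regularizations}\label{sec:appl}

In computations, the unyielded region is normally taken to be $\mathcal U_\gamma:=\{|\sigma_\gamma|\le g\}$. For a saturating profile one also uses the inactive set $\cI_\gamma:=\{|\bw_\gamma|<g\}$, which in the Huber case is the set defined in \cite{GA}. By \eqref{eq:stressg}, $\mathcal U_\gamma=\{|\nabla u_\gamma|\le\delta_\gamma^*\}$, where $\delta_\gamma^*$ is the positive root of
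\begin{equation}\label{eq:root}
\delta^{p-1}=g\big(1-\theta(\gamma\delta/g)\big).
\end{equation}
Table \ref{tab} gives its order for the three standard models.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Regularization & $\theta(t)$ & Saturates & Order of $\delta_\gamma^*$\\
\hline
Huber, bi-viscosity & $\min\{t,1\}$ & yes & $\gamma^{-1}$\\
Papanastasiou & $1-e^{-t}$ & no & $\gamma^{-1}\log\gamma$\\
Bercovier--Engelman & $t/\sqrt{1+t^2}$ & no & $\gamma^{-2/(p+1)}$\\
\hline
\end{tabular}
\caption{The shear rate at which the regularized stress equals the yield stress.}\label{tab}
\end{table}

\begin{cor}\label{cor:main}
Let $\Omega$ be a bounded, simply connected Lipschitz domain, let $1<p<\infty$, and suppose that $u\not\equiv0$.
\begin{enumerate}
\item[(i)] Let $\theta$ saturate. If $\Omega$ is a disc, then $\mathcal U_\gamma$ and $\cI_\gamma$ converge in measure to $\cI$. Otherwise,
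\[
\liminf_{\gamma\to\infty}|P\setminus\mathcal U_\gamma|\ \ge\ \liminf_{\gamma\to\infty}|P\setminus\cI_\gamma|>0 .
\]
\item[(ii)] If $\theta$ does not saturate and $\Omega$ is convex, then $\mathcal U_\gamma$ converges in measure to $\cI$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $t_0$ be the first point where $\theta=1$. Then $\mathcal U_\gamma\subset\cI_\gamma=\{\gamma|\nabla u_\gamma|<t_0\}$, and Theorem \ref{th:rigid} applies when $\Omega$ is not a disc. In a disc centred at the origin, $\sigma_\gamma=-x/2$. Hence $\mathcal U_\gamma=\cI=\overline B_2$, and for large $\gamma$ the set $\cI_\gamma$ is the disc of radius $2+2(t_0/\gamma)^{p-1}$.

(ii) Equation \eqref{eq:root} implies that $\delta_\gamma^*\to0$, and then that $\theta(\gamma\delta_\gamma^*)\to1$. As $\theta$ does not saturate, $\gamma\delta_\gamma^*\to\infty$. Theorem \ref{th:convex} applies.
\end{proof}

\begin{rem}
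In a convex pipe, the defect of the Huber regularization can be removed without changing the solver. By Theorem \ref{th:convex}, it suffices to replace the threshold $g/\gamma$ by, for instance, $g\log\gamma/\gamma$ when reading off the rigid zones.
\end{rem}

\begin{rem}
Theorem \ref{th:rigid} fails without simple connectivity. In a concentric annulus, $\sigma_\gamma=(C_\gamma|x|^{-2}-f/2)x$, and $C_\gamma$ has a limit. The limiting stress has modulus $g$ only on circles. Hence the Huber inactive sets converge in measure to $\cI$.
\end{rem}

\section{Conclusions}\label{sec:concl}

We determined which shear rate thresholds recover the rigid zones of Herschel--Bulkley flow in a convex noncircular pipe. They are the thresholds that tend to zero more slowly than $1/\gamma$, whatever the profile and the flow index. With the usual stress criterion, a regularization succeeds in such a pipe exactly when its profile does not saturate. Thus the exactness of the Huber law above a small shear rate, which is the usual reason for choosing it, is also what makes its inactive sets fail to converge. This failure occurs in every simply connected pipe other than the circular one.

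Several questions remain open. Our arguments use compactness, so they give neither the size of the misclassified part of the plug nor a rate in Theorem \ref{th:convex}. The convergence proved here is in measure, and convergence of the yield surfaces in the Hausdorff distance would require further gradient estimates. We also do not know whether \eqref{eq:cond} is sufficient in all nonconvex pipes, or what the corresponding condition is for vector-valued flows.

\end{document}
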